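\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\CC}{\mathcal C}
\newcommand{\E}{\mathcal E}
\newcommand{\bE}{\mathbf E}
\newcommand{\EE}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\cc}{\mathsf c}
\newcommand{\rr}{\mathsf r}
\newcommand{\xx}{\mathsf x}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

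\begin{document}

\title[High moments of operator valued random matrices]{High moments and outliers of operator valued random matrices with conditionally independent entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $n\times n$ Wigner matrices whose entries have norm $O(n^{-1/2})$ and are conditionally independent over a $C^*$-algebra $\B$, together with bounded diagonal matrices over $\B$ that converge in distribution. Liu proved that these are asymptotically free over $\B$. We show that the moments of order $o(n)$ of any polynomial in them are governed by the norm of its free model. For a selfadjoint polynomial, the spectral mass away from the free spectrum is exponentially small in $n$. Both orders are optimal, and no trace or commutation relation is assumed. We also prove asymptotic freeness from bounded, convergent matrices of bandwidth $N=o(n)$, with $n/N$ in place of $n$ in the estimates. The condition $N=o(n)$ is sharp.
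\end{abstract}

\maketitle

\section{Introduction}

Wigner's semicircle law \cite{Wig} became part of free probability when Voiculescu \cite{V91} proved that independent Gaussian matrices are asymptotically free. Dykema \cite{Dy} extended this to general independent entries and block diagonal matrices. The entries need not commute: bosonic and fermionic entries were treated by Shlyakhtenko \cite{Sh97}, and free entries by Ryan \cite{Ry}. Liu \cite{Liu} found a common source for such results. He showed that Wigner matrices whose entries are merely \emph{conditionally independent} over a $C^*$-algebra $\B$ converge to a $\B$-valued semicircular family. This family is free over $\B$ from diagonal matrices, and from block diagonal matrices of fixed block size. Rates for Cauchy transforms were later obtained for free or exchangeable entries in \cite{BaC,BaM}.

Convergence of each fixed moment does not exclude outliers in the spectrum. For matrices with classical entries, outliers are excluded by the strong convergence theorems of Haagerup and Thorbj\o rnsen \cite{HT}, Male \cite{Ma}, Anderson \cite{An}, and Belinschi and Capitaine \cite{BeC}. See \cite{BBvH,BvH,JLNP} for general covariances. The results known to us for noncommuting entries concern specific relations between the entries. Shlyakhtenko \cite{Sh26} showed that operator norms converge for $q$-Gaussian entries with $|q|<1$, and that this fails for fermionic entries. Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{BKNPW} bound linear pencils in Gaussian and mixed $q$-Gaussian variables by means of the commutation relations on Fock space.

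The purpose of this paper is to control high moments and outliers of arbitrary polynomials under conditional independence alone. At the same time we enlarge the class of deterministic matrices.

Let $\E:\A\to\B$ be a conditional expectation between unital $C^*$-algebras. Let $\bE:M_n(\A)\to M_n(\B)$ apply $\E$ to each entry, and put
\[
\tr_n(M)=\frac1n\sum_{i=1}^nM_{ii},\qquad \E_n=\tr_n\circ\,\bE,\qquad
\|M\|_\sharp=\big\|(\|M_{ij}\|)_{i,j}\big\|_{M_n(\C)} .
\]
One always has $\|M\|\le\|M\|_\sharp\le n\|M\|$, and $\|M\|_\sharp=\|M\|$ if $M$ is diagonal.

\begin{theorem}\label{main}
Let $S$ be a finite set, let $\eta_s:\B\to\B$ $(s\in S)$ be completely positive, and let $K\ge1$. Suppose that the matrices $Y(s,n)=(a(i,j;s,n))_{i,j}\in M_n(\A)$ satisfy
\begin{itemize}
\item[Y1)] $a(j,i;s,n)=a(i,j;s,n)^*$,
\item[Y2)] $\E[a(i,j;s,n)]=0$,
\item[Y3)] $\E[a(i,j;s,n)\,b\,a(j,i;s,n)]=\eta_s(b)/n$ for $b\in\B$,
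\item[Y4)] $\|a(i,j;s,n)\|\le Kn^{-1/2}$,
\item[Y5)] for each $n$, the variables $a(i,j;s,n)$, $s\in S$, $i\le j$, are conditionally independent over $\B$.
\end{itemize}
Let $1\le\nu_n=o(n)$. Let $D_n=(D(t,n))_{t\in T}$ be families in $M_n(\B)$ such that, for every $*$-polynomial $q$ with coefficients in $\B$,
\begin{itemize}
\item[D1)] $\tr_nq(D_n)$ converges in norm,
\item[D2)] $\|q(D_n)\|=O(1)$,
\item[D3)] $\|q(D_n)\|_\sharp=O(\nu_n)$.
\end{itemize}
Let $(Y_s)$, $(D_t)$, $\EE$ be the free model of Definition \ref{model}. In this model the $Y_s$ are $\B$-valued semicircular with variances $\eta_s$, and are free over $\B$ from each other and from $(D_t)$. For a $*$-polynomial $P$ with coefficients in $\B$, let $P_n$ be its value at $(Y(s,n)),D_n$ and $P_\infty$ its value at $(Y_s),(D_t)$. Then the following hold.
\begin{itemize}
\item[(a)] $\E_n[P_n]\to\EE[P_\infty]$ in norm.
\item[(b)] For every $\varepsilon>0$ there is $\kappa>0$ such that, for all large $n$,
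\[
\big\|\bE[(P_n^*P_n)^p]\big\|^{1/2p}\le\|P_\infty\|+\varepsilon
\qquad(1\le p\le\kappa n/\nu_n).
\]
\item[(c)] Let $P=P^*$, and let $f:\R\to[0,1]$ be continuous and zero on a neighbourhood of the spectrum of $P_\infty$. There is $\kappa>0$ such that, for all large $n$,
\[
\|\bE[f(P_n)]\|\le e^{-\kappa n/\nu_n}.
\]
\item[(d)] Suppose that $\EE$ is faithful on the $C^*$-algebra generated by $\B$, $(Y_s)$ and $(D_t)$. If $p_n\to\infty$ and $p_n=o(n/\nu_n)$, then
\[
\|\E_n[(P_n^*P_n)^{p_n}]\|^{1/2p_n}\to\|P_\infty\|.
\]
\end{itemize}
\end{theorem}

Conditions Y1)--Y5) are those of \cite[Theorem 1.1]{Liu}. Condition D3) replaces the assumption there that the $D(t,n)$ are diagonal. For bounded matrices it holds with $\nu_n=1$ in the diagonal case and with $\nu_n=N_n$ for bandwidth $N_n$. It holds with $\nu_n=\sqrt n$ for arbitrary scalar matrices, and for all matrices if $\dim\B<\infty$. Part (a) can fail for blocks of size $\alpha n$, however small $\alpha>0$ is.

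Parts (b)--(d) have no counterpart in \cite{Liu}. For general $P$ they appear to be new even when $\B=\C$ and $T=\emptyset$. If $\tau=\tau\circ\E$ is a tracial state, then (c) bounds the expected number of outliers:
\[
(\tau\otimes\Tr)f(P_n)\le ne^{-\kappa n/\nu_n}.
\]
One cannot ask for $\|P_n\|\to\|P_\infty\|$, since a matrix of independent signs $\pm n^{-1/2}$ has norm $\sqrt n$ in $M_n(L^\infty)$. For $\nu_n=1$, the range $p_n=o(n)$ in (d) and the speed $n$ in (c) are optimal. We do not claim that the dependence on a growing $\nu_n$ is optimal, and our constants $\kappa$ are not explicit.

Liu also allows diagonal matrices of slowly growing norm. Corollary \ref{slow} recovers that case with one hypothesis fewer. His condition Y4) is stated for operator norms, as ours is, but his proof uses only bounds on moments. We treat entries with moment bounds in the tracial setting only (Theorem \ref{unbounded}).

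The proof splits each matrix into a creation part and an annihilation part, and obtains Toeplitz relations in an ultraproduct. This strategy comes from the Fock space models of \cite{Sh97,Sh26}. The restriction to vectors of low degree is also used in \cite{BKNPW}, and Toeplitz--Pimsner algebras are applied to strong convergence in \cite{GK}. Conditional independence, however, supplies no Fock space and does not even determine the mixed moments. Two further steps deal with this. First, we tensor each entry with a copy of a fixed non-selfadjoint $3\times3$ matrix. This changes no moment and produces the splitting. Second, we apply the same device again to prove a law of large numbers for the covariance, valid on the vectors that occur in high moments.

Section 2 fixes notation and describes the free model. Section 3 contains the estimates at fixed $n$, and Section 4 the proof of Theorem \ref{main}. Section 5 treats block and band matrices, rates and optimality. Section 6 treats unbounded entries.

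\section{Preliminaries}

We refer to \cite{V95,Sp} for freeness with amalgamation. Inclusions of $C^*$-algebras are unital, and we identify $b\in\B$ with $bI_n\in M_n(\B)$. The exponents $p$ and $p_n$ are always positive integers.

\begin{definition}
Subalgebras $\B\subset\A_e\subset\A$, $e\in J$, are \emph{conditionally independent} if
\[
\E[u_1u_2u_3]=\E[u_1\E[u_2]u_3]
\]
whenever $u_1,u_3$ lie in the algebra generated by $(\A_e)_{e\in J_1}$, $u_2$ lies in the algebra generated by $(\A_e)_{e\in J_2}$, and $J_1\cap J_2=\emptyset$. Variables are conditionally independent if the $*$-algebras that they generate with $\B$ are.
\end{definition}

We use just one consequence, the singleton condition (compare \cite{BS}). If $u_j\in\A_{e_j}$ and $\E[u_j]=0$ for all $j$, then
\begin{equation}\label{singleton}
\E[u_1\cdots u_k]=0\quad\text{whenever some label occurs exactly once in }e_1,\dots,e_k.
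\end{equation}

Let $\D$ be a unital $C^*$-algebra and let $\theta_s:\D\to\D$ $(s\in S)$ be completely positive. Let $\mathcal X=\bigoplus_s\D\otimes_{\theta_s}\D$, where the $s$-th summand has the inner product $\langle d_1\otimes d_2,d_3\otimes d_4\rangle=d_2^*\theta_s(d_1^*d_3)d_4$. On the Fock module $\D\oplus\mathcal X\oplus\mathcal X^{\otimes2}\oplus\cdots$, let $\ell_s$ be the creation operator of the vector $1\otimes1$ in the $s$-th summand. Then
\begin{equation}\label{toeplitz}
\ell_s^*\,d\,\ell_{s'}=\delta_{ss'}\theta_s(d)\qquad(d\in\D).
\end{equation}
Let $\mathcal T$ be the $C^*$-algebra generated by $\D$ and the $\ell_s$, and let $\Phi:\mathcal T\to\D$ be the vacuum expectation. We call the family $Y_s=\ell_s+\ell_s^*$ the \emph{Fock model} of $(\D,\theta)$; see \cite{Sh99}.

By \eqref{toeplitz}, each product of $\ell$'s, $\ell^*$'s and elements of $\D$ can be put in \emph{normal order}, with every $\ell$ to the left of every $\ell^*$. The map $\Phi$ annihilates the normally ordered products that contain an $\ell$ or an $\ell^*$. Hence
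\begin{equation}\label{wick}
\Phi(d_0Y_{s_1}d_1\cdots Y_{s_k}d_k)=\sum_\pi\theta_\pi[d_0,\dots,d_k].
\end{equation}
Here $\pi$ runs over the noncrossing pairings of $\{1,\dots,k\}$ with $s_i=s_j$ on each block $\{i,j\}$. The term $\theta_\pi$ is obtained by successively replacing factors $Y_sdY_s$ that correspond to blocks of $\pi$ by $\theta_s(d)$.

We need the universal property of $\mathcal T$, due to Pimsner \cite{Pi}. See \cite{FR} for arbitrary correspondences.

\begin{theorem}\label{pimsner}
Let $\rho$ be a unital $*$-representation of $\D$ on a Hilbert space. Let $L_s$ be bounded operators on that space with $L_s^*\rho(d)L_{s'}=\delta_{ss'}\rho(\theta_s(d))$ for all $d\in\D$. Then $\rho$ extends to a $*$-representation of $\mathcal T$ with $\rho(\ell_s)=L_s$.
\end{theorem}

Put $\mathcal Q=\prod_nM_n(\B)/\bigoplus_nM_n(\B)$. The class $[M_n]$ of a bounded sequence has norm $\limsup_n\|M_n\|$.

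\begin{definition}\label{model}
Assume D1) and D2). Let $\D\subset\mathcal Q$ be the $C^*$-algebra generated by $\B$ and the classes $D_t=[D(t,n)]$. By D1) and density, $E_\D([M_n])=\lim_n\tr_nM_n$ defines a conditional expectation $\D\to\B$. The \emph{free model} is the Fock model for $\theta_s=\eta_s\circ E_\D$, with the expectation $\EE=E_\D\circ\Phi$.
\end{definition}

In particular, $\|q((D_t))\|=\limsup_n\|q(D_n)\|$. The expectation $\EE$ need not be faithful.

By \eqref{wick}, $Y_s$ is $\B$-valued semicircular with variance $\eta_s$. We recall why the freeness stated in Theorem \ref{main} holds. A centered element of the $*$-algebra generated by $\B$ and $\ell_s$ is a sum of nonconstant normally ordered products. Moreover, $\ell_s^*d\ell_{s'}=0$ if $s\ne s'$ or $E_\D(d)=0$. An alternating product of such normally ordered products and centered elements of $\D$ is therefore zero or already normally ordered. In either case $\EE$ annihilates it.

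\section{Some operator estimates}

In this section $n$ is fixed. We assume Y1), Y2), Y4) and Y5), but not Y3). Write $a^s_{ij}=a(i,j;s,n)$ and
\begin{equation}\label{etan}
\eta_{s,n}(M)=\diag_i\Big(\sum_{j}\E[a^s_{ij}M_{jj}a^s_{ji}]\Big),\qquad M\in M_n(\B).
\end{equation}
Under Y3) this equals $\eta_s(\tr_nM)$. The \emph{label} of $a^s_{ij}$ is $(s,\{i,j\})$, abbreviated $sij$. Let $J$ be the set of labels.

\subsection{A symmetrization that preserves moments}
On $\C^3$, with basis $\epsilon_0,\epsilon_1,\epsilon_2$, let
\[
\cc=\begin{pmatrix}0&1&0\\0&0&0\\0&0&0\end{pmatrix},\quad
\rr=\begin{pmatrix}0&0&0\\0&1&1\\0&-1&0\end{pmatrix},\quad
\xx=\cc+\cc^*+\rr=\begin{pmatrix}0&1&0\\1&1&1\\0&-1&0\end{pmatrix}.
\]
Note that $\|\rr\|\le\sqrt3$. Put $V=\bigotimes_{e\in J}\C^3$ and $\omega=\bigotimes_e\epsilon_0$. For $y\in M_3(\C)$, let $y_e$ denote $y$ acting on the factor $e$.

\begin{lemma}\label{signs}
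The number $\langle\omega,\xx_{e_1}\cdots\xx_{e_k}\omega\rangle$ is $0$ if some label occurs exactly once in $e_1,\dots,e_k$, and is $1$ otherwise.
\end{lemma}

\begin{proof}
The rows of $\xx^2$ are $(1,1,1)$, $(1,1,1)$ and $-(1,1,1)$. Since $(1,1,1)\xx=(1,1,1)$, we have $\xx^j=\xx^2$ for $j\ge2$. Thus $\langle\epsilon_0,\xx^j\epsilon_0\rangle$ is $0$ for $j=1$ and $1$ for all other $j\ge0$.
\end{proof}

The \emph{support} of a basis tensor of $V$ is the set of labels at which its factor is not $\epsilon_0$. Its \emph{degree} is the size of its support. Each $y_e$ raises the degree by at most one, and $\sum_e\cc_e^*\cc_e\le m$ on tensors of degree at most $m$.

\begin{notation}
Let $G$ be a Hilbert space. Let $\K_m\subset(G\otimes V)^n$ be the subspace of degree at most $m$, and let $\|Z\|_{(m)}$ be the norm of the restriction of $Z$ to $\K_m$. For $U=(u_{ij})\in M_n(B(G))$, put
\[
U[y]_s=(u_{ij}\otimes y_{sij})_{i,j}.
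\]
Thus $(U[y]_s)^*=U^*[y^*]_s$. Operators on $G^n$ also act on $(G\otimes V)^n$, trivially on $V$.
\end{notation}

\begin{lemma}\label{basic}
Let $1\le m\le n$ and $U,U',M\in M_n(B(G))$. Suppose that all entries of $U$ and $U'$ have norm at most $n^{-1/2}$. Then:
\begin{enumerate}
\item $\|U[\rr]_s\|_{(m)}\le3\sqrt{m/n}$.
\item $\big\|U[\cc]_s\,M\,U'[\cc^*]_{s'}-\delta_{ss'}\diag_i\big(\sum_ju_{ij}M_{jj}u'_{ji}\big)\big\|_{(m)}\le4m\|M\|_\sharp/n$.
\item $\|U[\cc^*]_s\|_{(m)}\le3$, $\|U[\cc]_s\|_{(m)}\le3$ and $\|U[\xx]_s\|_{(m)}\le9$.
\item If $z_{ij}\in B(G)$ and $\|z_{ij}\|\le1/n$, then
\[
\Big\|\diag_i\Big(\sum_jz_{ij}\otimes\xx_{sij}\Big)\Big\|_{(m)}\le5\sqrt{m/n}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The operator preserves the mutually orthogonal subspaces of given support. On a support of size at most $m$ it has at most $2m$ nonzero entries, each of norm at most $\sqrt{3/n}$. Its norm there is at most $\sqrt{6m/n}$.

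(2) The product preserves the degree. Its $(i,l)$ entry is
\[
\sum_{j,k}u_{ij}M_{jk}u'_{kl}\otimes\cc_{sij}\cc_{s'kl}^* .
\]
When the two labels differ, $\cc_{sij}$ and $\cc_{s'kl}^*$ commute. For $\zeta,\xi\in\K_m$, these terms therefore contribute to the matrix element between $\zeta$ and $\xi$ at most
\begin{align*}
&\frac1n\sum_{i,l}\sum_{j,k}\|M_{jk}\|\,\|\cc_{s'kl}\zeta_i\|\,\|\cc_{sij}\xi_l\|\\
&\quad\le\frac{\|M\|_\sharp}n\sum_{i,l}\Big(\sum_k\|\cc_{s'kl}\zeta_i\|^2\Big)^{1/2}\Big(\sum_j\|\cc_{sij}\xi_l\|^2\Big)^{1/2}\\
&\quad\le\frac{\|M\|_\sharp}n\Big(\sum_{i,k,l}\|\cc_{s'kl}\zeta_i\|^2\Big)^{1/2}\Big(\sum_{i,j,l}\|\cc_{sij}\xi_l\|^2\Big)^{1/2}
\le\frac{2m\|M\|_\sharp}n\|\zeta\|\|\xi\|.
\end{align*}
The last step uses that each label comes from at most two ordered pairs.

Equal labels require $s=s'$, and they arise in two ways. The terms with $(k,l)=(i,j)$ and $i\ne j$ form a matrix whose $(i,j)$ entry has norm at most $\|M_{ji}\|/n$. This matrix has norm at most $\|M\|_\sharp/n$. The terms with $(k,l)=(j,i)$ form
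\[
\diag_i\Big(\sum_ju_{ij}M_{jj}u'_{ji}\otimes\cc_{sij}\cc_{sij}^*\Big).
\]
Here $\cc_e\cc_e^*$ is $0$ if $e$ is in the support and $1$ otherwise. Replacing it by $1$ adds at most $m$ terms to each diagonal entry, at a cost of at most $m\|M\|/n$. The three errors total at most $(3m+1)\|M\|_\sharp/n$.

(3) Part (2) with $M=I_n$ gives $\|U[\cc^*]_s\|_{(m)}^2\le1+4m/n\le5$. Since $U[\cc]_s$ maps $\K_m$ into itself, the same bound for it follows by taking adjoints. Adding (1) gives the last bound.

(4) For $\xi\in G\otimes V$ of degree at most $m$,
\[
\Big\|\sum_j(z_{ij}\otimes\cc_{sij})\xi\Big\|\le\frac1n\sum_j\|\cc_{sij}\xi\|\le\sqrt{m/n}\,\|\xi\|.
\]
By taking adjoints, the part with $\cc^*$ is bounded by $\sqrt{(m+1)/n}$. On each support the part with $\rr$ has at most $m$ nonzero terms, so it is bounded by $\sqrt3\,m/n$. Finally, $1+\sqrt2+\sqrt3<5$.
\end{proof}

Represent $\B$ faithfully and unitally on a Hilbert space $H_0$. By Stinespring's theorem, $\A$ acts on some $H\supset H_0$ with $\langle u,av\rangle=\langle u,\E[a]v\rangle$ for $u,v\in H_0$. On $(H\otimes V)^n$ define
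\[
L_s=Y(s,n)[\cc^*]_s,\qquad R_s=Y(s,n)[\rr]_s,
\]
\[
X_s=Y(s,n)[\xx]_s=L_s+L_s^*+R_s.
\]
A \emph{vacuum vector} is a vector $v\otimes\omega$ with $v\in H_0^n$ of norm one. Every $L_s^*$ annihilates $\K_0$, and hence the vacuum vectors.

\begin{lemma}\label{moments}
For $M_0,\dots,M_k\in M_n(\B)$ and $u,v\in H_0^n$,
\[
\langle u,\bE[M_0Y(s_1,n)M_1\cdots Y(s_k,n)M_k]v\rangle
=\langle u\otimes\omega,M_0X_{s_1}M_1\cdots X_{s_k}M_k(v\otimes\omega)\rangle .
\]
\end{lemma}

\begin{proof}
Expand both matrix products. A term with labels $e_1,\dots,e_k$ on the right is the corresponding term on the left times $\langle\omega,\xx_{e_1}\cdots\xx_{e_k}\omega\rangle$. By Lemma \ref{signs} this factor is $1$ unless some label occurs exactly once. In that case both terms vanish, by \eqref{singleton}.
\end{proof}

\subsection{Approximate Toeplitz relations}
Lemma \ref{basic}(2) compares $L_s^*ML_s$ with $\eta_{s,n}(M)+\Delta_s(M)$, where
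\[
\Delta_s(M)=\diag_i\Big(\sum_j\big(a^s_{ij}M_{jj}a^s_{ji}-\E[a^s_{ij}M_{jj}a^s_{ji}]\big)\Big).
\]
The operator $\Delta_s(M)$ need not have small norm, even on $\K_0$. We show that it is small on the following sets.

\begin{definition}
A \emph{word} $w$ of length $|w|=k$ is a product of contractions from $M_n(\B)$ and of $k$ factors from $\{L_s,L_s^*,R_s:s\in S\}$. Let $\CC_m\subset\K_m$ be the set of finite sums $\sum_j\alpha_jw_j\Omega_j$, where the $\Omega_j$ are vacuum vectors, the $w_j$ are words of length at most $m$, and the scalars $\alpha_j$ satisfy
\[
\sum_j|\alpha_j|(16K)^{|w_j|}\le2^m.
\]
\end{definition}

The sets $\CC_m$ increase with $m$. If $M\in M_n(\B)$ has norm at most $2^j$ and $Z\in\{L_s,L_s^*,R_s\}$, then
\begin{equation}\label{closure}
\CC_m+\CC_m\subset\CC_{m+1},\qquad M\CC_m\subset\CC_{m+j},\qquad Z\CC_m\subset\CC_{m+4\lceil K\rceil}.
\end{equation}

\begin{lemma}\label{lln}
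Let $1\le m\le n/4$, $\xi\in\CC_m$ and $M\in M_n(\B)$. Then
\[
\|\Delta_s(M)\xi\|\le80K^2\|M\|\sqrt{m/n}\,(1+\|\xi\|).
\]
\end{lemma}

\begin{proof}
By taking real and imaginary parts, it suffices to obtain the constant $40$ when $M$ is a selfadjoint contraction. Then $\Delta=\Delta_s(M)=\diag_i(\sum_jz_{ij})$ is selfadjoint. Each $z_{ij}\in\A_{sij}$ is centered and has norm at most $2K^2/n$.

Let $w$ be a word of length at most $m$ and $\Omega$ a vacuum vector. In $\langle\Omega,w^*\Delta^{2m}w\Omega\rangle$, expand the matrix products and the sums defining $\Delta$. Each term is the product of a matrix element on $V$ and a matrix element of some $\E[u_1\cdots u_k]$, with $u_j\in\A_{e_j}$ centered. By \eqref{singleton} and Lemma \ref{signs}, the term is unchanged when multiplied by $\langle\omega,\xx_{e_1}\cdots\xx_{e_k}\omega\rangle$. We compute this number in a second copy of $V$.

Summing again, we obtain the matrix element at $\Omega\otimes\omega$ of a product on $(G\otimes V)^n$, where now $G=H\otimes V$. In this product, each factor $Z\in\{L_{s'},L_{s'}^*,R_{s'},R_{s'}^*\}$ has become $Z[\xx]_{s'}$. Each $\Delta$ has become $\diag_i(\sum_jz_{ij}\otimes\xx_{sij})$.

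There are at most $4m\le n$ such factors, so the degree in the second copy of $V$ never exceeds $4m$. The entries of $Z$ have norm at most $\sqrt3Kn^{-1/2}$. By Lemma \ref{basic}(3) and (4), factors of the first kind contribute at most $9\sqrt3K\le16K$ each, and those of the second kind at most $10K^2\sqrt{4m/n}$ each. Hence
\[
\|\Delta^mw\Omega\|\le(16K)^{|w|}\big(20K^2\sqrt{m/n}\big)^m .
\]
With $\beta=40K^2\sqrt{m/n}$, the definition of $\CC_m$ now gives $\|\Delta^m\xi\|\le\beta^m$. For real $t$ we have $t^2\le\beta^2+\beta^{2-2m}t^{2m}$. Therefore $\|\Delta\xi\|^2\le\beta^2\|\xi\|^2+\beta^2$.
\end{proof}

Lemmas \ref{basic} and \ref{lln} together give the following.

\begin{proposition}\label{approx}
Let $1\le m\le n/4$, $\xi\in\CC_m$ and $M\in M_n(\B)$. Then $\|R_s\xi\|\le3K\sqrt{m/n}\,\|\xi\|$, and
\[
\big\|\big(L_s^*ML_{s'}-\delta_{ss'}\eta_{s,n}(M)\big)\xi\big\|
\le K^2\Big(\frac{4m}n\|M\|_\sharp+80\sqrt{\frac mn}\,\|M\|\Big)(1+\|\xi\|).
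\]
\end{proposition}

\section{Proof of the main theorem}

We prove a more general statement, which will also serve in Sections 5 and 6.

\begin{theorem}\label{general}
Assume Y1), Y2), Y5) and $\|a(i,j;s,n)\|\le K_nn^{-1/2}$, where $K_n,\nu_n\ge1$ and $K_n^5\nu_n=o(n)$. Let $\D_0\subset\prod_nM_n(\B)$ be a $*$-algebra containing $\B$ whose elements satisfy $\|M_n\|_\sharp=O(\nu_n)$. Let $\D$ be the closure of its image in $\mathcal Q$. Suppose that there are completely positive maps $\theta_s$ on $\D$ such that, for every $(M_n)\in\D_0$, the sequence $(\eta_{s,n}(M_n))$ is bounded and has class $\theta_s([M_n])$.

Let $P$ be a noncommutative polynomial with coefficients in $\D_0$. Let $P_n$ be its value at $(Y(s,n))$, and $P_\infty$ its value in the Fock model of $(\D,\theta)$. Then:
\begin{itemize}
\item[(i)] If $\Phi(P_\infty)=[F_n]$, then $\|\bE[P_n]-F_n\|\to0$.
\item[(ii)] For every $\lambda>\|P_\infty\|$ there is $\kappa>0$ such that, for all large $n$,
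\[
\|\bE[P_n^p]\|\le\lambda^p\qquad\big(1\le p\le\kappa n/(K_n^5\nu_n)\big).
\]
\end{itemize}
\end{theorem}

We use the objects of Section 3 with $K=K_n$, adding a subscript $n$ where needed. Let $\widehat P_n$ be the value of $P$ at $(X_{s,n})$.

Fix positive integers $p_n$ with $p_nK_n^5\nu_n=o(n)$, and a free ultrafilter $\mathcal U$ on $\mathbb N$. Put $\mu_n=p_n\lceil K_n\rceil$. Call a sequence of vectors $(\xi_n)$ \emph{admissible} if there is an integer $j\ge1$ with $\xi_n\in\CC_{j\mu_n}$ for all $n$. By \eqref{closure}, the admissible sequences form a vector space. This space is invariant under $(L_{s,n})$, $(L_{s,n}^*)$, $(R_{s,n})$ and $\prod_nM_n(\B)$.

Let $\mathcal W$ be the subspace of admissible sequences with $\sup_n\|\xi_n\|<\infty$. Let $\mathcal G$ be its separated completion for the form $\lim_{\mathcal U}\langle\zeta_n,\xi_n\rangle$.

\begin{lemma}\label{rep}
The space $\mathcal W$ is invariant under $(L_{s,n})$, $(L_{s,n}^*)$, $(R_{s,n})$ and $\prod_nM_n(\B)$. There is a $*$-representation $\rho$ of $\mathcal T$ on $\mathcal G$ such that $(L_{s,n})$ induces $\rho(\ell_s)$, $(L_{s,n}^*)$ induces $\rho(\ell_s^*)$, and $(M_n)$ induces $\rho([M_n])$ for $[M_n]\in\D$. Moreover, $(\widehat P_n)$ induces $\rho(P_\infty)$.
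\end{lemma}

\begin{proof}
For $m=j\mu_n$ we have $K_n^2m\nu_n/n\to0$ and $K_n^4m/n\to0$. Let $(\xi_n)$ be admissible, not necessarily bounded, and let $(M_n)\in\D_0$. Proposition \ref{approx} gives
\begin{equation}\label{small}
\|R_{s,n}\xi_n\|+\big\|\big(L_{s,n}^*M_nL_{s',n}-\delta_{ss'}\eta_{s,n}(M_n)\big)\xi_n\big\|=o(1+\|\xi_n\|).
\end{equation}
Let $\sigma^2=\sup_{s,n}\|\eta_{s,n}(I_n)\|$, which is finite by hypothesis. Taking $M_n=I_n$, we get
\begin{equation}\label{Lbound}
\|L_{s,n}\xi_n\|\le\sigma\|\xi_n\|+o(1+\|\xi_n\|).
\end{equation}
Thus $(L_{s,n})$ preserves $\mathcal W$ and induces a bounded operator $\mathbf L_s$ on $\mathcal G$. By \eqref{small}, $(R_{s,n})$ preserves $\mathcal W$ and induces $0$.

Let $(\xi_n)\in\mathcal W$ and $\zeta_n=L_{s,n}^*\xi_n$. The sequence $(\zeta_n)$ is admissible, so \eqref{Lbound} gives
\[
\|\zeta_n\|^2\le\|L_{s,n}\zeta_n\|\,\|\xi_n\|=O(1+\|\zeta_n\|).
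\]
Hence $(\zeta_n)\in\mathcal W$. The sequence $(L_{s,n}^*)$ is formally adjoint to $(L_{s,n})$ on $\mathcal W$, so it induces $\mathbf L_s^*$.

The action of $\prod_nM_n(\B)$ on $\mathcal W$ induces a unital $*$-representation on $\mathcal G$ that vanishes on $\bigoplus_nM_n(\B)$. It therefore gives a representation $\rho$ of $\D$. By \eqref{small},
\[
\mathbf L_s^*\rho(d)\mathbf L_{s'}=\delta_{ss'}\rho(\theta_s(d))
\]
for $d$ in the image of $\D_0$, and by continuity for all $d\in\D$. Theorem \ref{pimsner} extends $\rho$ to $\mathcal T$. Finally, $(X_{s,n})$ induces $\mathbf L_s+\mathbf L_s^*=\rho(Y_s)$, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
(i) Take $p_n=1$. Let $u_n\otimes\omega$ and $v_n\otimes\omega$ be any sequences of vacuum vectors, with classes $u,v\in\mathcal G$. The element $P_\infty-\Phi(P_\infty)$ is a sum of products that begin with some $d\ell_s$ or end with some $\ell_s^*d$. Every $\rho(\ell_s^*d)$ annihilates $u$ and $v$. Lemmas \ref{moments} and \ref{rep} therefore give
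\[
\lim_{\mathcal U}\langle u_n,\bE[P_n]v_n\rangle
=\langle u,\rho(P_\infty)v\rangle
=\langle u,\rho(\Phi(P_\infty))v\rangle
=\lim_{\mathcal U}\langle u_n,F_nv_n\rangle .
\]
Since $\mathcal U$, $u_n$ and $v_n$ are arbitrary, (i) follows.

(ii) We claim that, for each sequence $(p_n)$ with $p_nK_n^5\nu_n=o(n)$, the inequality holds for all $p\le p_n$ once $n$ is large. Suppose that it fails for all $n$ in an infinite set $I$, and choose $\mathcal U$ containing $I$.

For $n\in I$, Lemma \ref{moments} provides a vacuum vector $\Omega_n$ and an exponent $1\le k\le p_n$ with $\|\widehat P_n^k\Omega_n\|>\lambda^k$. Let $k_n$ be the least such exponent for this vector, and put
\[
\xi_n=(\lambda^{-1}\widehat P_n)^{k_n-1}\Omega_n .
\]
Then $\|\xi_n\|\le1$ and $\|\widehat P_n\xi_n\|>\lambda$. Put $\xi_n=0$ for $n\notin I$.

By \eqref{closure}, $\lambda^{-1}\widehat P_n$ maps $\CC_m$ into $\CC_{m+j\lceil K_n\rceil}$, with $j$ independent of $m$ and $n$. Since $\Omega_n\in\CC_0$, we have $\xi_n\in\CC_{j\mu_n}$, and so $(\xi_n)\in\mathcal W$. Lemma \ref{rep} now yields
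\[
\lambda\le\lim_{\mathcal U}\|\widehat P_n\xi_n\|\le\|\rho(P_\infty)\|\le\|P_\infty\|.
\]
This contradiction proves the claim.

If no $\kappa$ worked, there would be $n_1<n_2<\cdots$ and exponents $p_{n_j}\le n_j/(jK_{n_j}^5\nu_{n_j})$ violating the inequality. Setting $p_n=1$ for the other $n$ would contradict the claim.
\end{proof}

\begin{lemma}\label{poly}
Let $\Sigma\subset\R$ be compact and let $O$ be an open neighbourhood of $\Sigma$. There is a real polynomial $h$ with $|h|\le1/4$ on $\Sigma$ and $h\ge1$ on $\R\setminus O$.
\end{lemma}

\begin{proof}
Choose $r>0$ with $\Sigma\subset[-r,r]$. By the Weierstrass theorem, there is a real polynomial $h_0$ with $|h_0|\le1/4$ on $\Sigma$ and $h_0\ge1$ on $[-2r,2r]\setminus O$. Take $h(t)=h_0(t)^2+(t/2r)^4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Theorem \ref{general} applies with $K_n=K$, with $\D_0$ the algebra of sequences $(q(D_n))$, and with $\theta_s=\eta_s\circ E_\D$. Applying $\tr_n$ to (i) gives (a). Applying (ii) to $P^*P$ gives (b).

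For (c), let $\Sigma$ be the spectrum of $P_\infty$, let $O$ be an open neighbourhood of it on which $f=0$, and take $h$ from Lemma \ref{poly}. Then $0\le f\le h^{2p}$ on $\R$, and $\|h(P_\infty)\|\le1/4$. Applying (ii) to $h(P)$ with $\lambda=1/2$, we obtain for large $n$
\[
\|\bE[f(P_n)]\|\le\|\bE[h(P_n)^{2p}]\|\le4^{-p},\qquad p=\lfloor\kappa n/(2K^5\nu_n)\rfloor.
\]
Since $n/\nu_n\to\infty$, this is (c) with a smaller $\kappa$.

In (d), the upper bound follows from (b). For $z\ge0$ the quantity $\|\E_n[z^p]\|^{1/p}$ is nondecreasing in $p$, as one sees by composing $\E_n$ with states of $\B$. By (a), the lower limit in (d) is therefore at least $\|\EE[z_\infty^p]\|^{1/2p}$ for each fixed $p$, where $z_\infty=P_\infty^*P_\infty$. If $0<t<\|z_\infty\|$, there is a nonzero positive function $g$ of $z_\infty$ such that $z_\infty^p\ge t^pg$ for all $p$. Faithfulness gives $\EE[g]\ne0$. Letting $p\to\infty$ and then $t\to\|z_\infty\|$ proves the lower bound.
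\end{proof}

\section{Extended matrix models}

We say that $M$ has \emph{bandwidth} $N$ if $M_{ij}=0$ for $|i-j|\ge N$. This includes block diagonal matrices with blocks of size at most $N$. In the extended model of \cite[Section 5]{Liu} the block size is fixed.

\begin{corollary}\label{band}
Assume Y1)--Y5), D1) and D2). The conclusions of Theorem \ref{main} hold in each of the following cases.
\begin{enumerate}
\item Every $D(t,n)$ has bandwidth $N_n=o(n)$. Here $\nu_n=N_n$.
\item For each $t$, the entries of $D(t,n)$ lie in a finite dimensional subspace of $\B$ that does not depend on $n$. Here $\nu_n=\sqrt n$.
\end{enumerate}
\end{corollary}

\begin{proof}
We check D3). In case (1), $q(D_n)$ has $O(N_n)$ nonzero entries in each row and column, all of norm $O(1)$. The Schur test gives $\|q(D_n)\|_\sharp=O(N_n)$.

In case (2), $q(D_n)=\sum_{j=1}^rb_j\otimes C_{j,n}$ with fixed linearly independent $b_j\in\B$ and $C_{j,n}\in M_n(\C)$. Bounded functionals on $\B$ are completely bounded, so $\|C_{j,n}\|=O(1)$. Now use $\|C\|_\sharp\le(\Tr C^*C)^{1/2}\le\sqrt n\|C\|$.
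\end{proof}

For a fixed moment there is an explicit rate. Collins and Yuan \cite{CY} obtained a comparable operator norm estimate, of order $N/n$, for scalar Ginibre matrices with coefficients in $M_n(\C)\otimes M_N(\C)$.

\begin{proposition}\label{rate}
Assume Y1)--Y5), and let $M_0,\dots,M_k\in M_n(\B)$ have bandwidth $N$. Define $\theta_\pi$ as in \eqref{wick}, using $\theta_s=\eta_s\circ\tr_n$. Then
\begin{multline*}
\Big\|\bE[M_0Y(s_1,n)M_1\cdots Y(s_k,n)M_k]-\sum_\pi\theta_\pi[M_0,\dots,M_k]\Big\|\\
\le C\Big(\frac1{\sqrt n}+\frac Nn\Big)\prod_{j=0}^k\|M_j\|,
\end{multline*}
where $C$ depends only on $k$ and $K$.
\end{proposition}

\begin{proof}
We may assume that $k\ge1$ and that the $M_j$ are contractions. Put $m=4k\lceil K\rceil$. The case $n<4m$ is absorbed in $C$, because $\|Y(s,n)\|\le K\sqrt n$ and $\|\eta_s\|\le K^2$.

For $n\ge4m$, apply Lemma \ref{moments} and expand $X_s=L_s+L_s^*+R_s$. Words of length at most $k$ send vacuum vectors into $\CC_m$. Each of $L_s$, $L_s^*$, $R_s$ has norm at most $3K$ on $\K_m$. By Proposition \ref{approx}, the words containing some $R_s$ contribute $O(n^{-1/2})$.

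In the other words, repeatedly replace a factor $L_s^*ML_{s'}$ by $\delta_{ss'}\eta_s(\tr_nM)$. The matrices $M$ that occur are products of some of the $M_j$ and of bounded elements of $\B$. They satisfy $\|M\|=O(1)$ and $\|M\|_\sharp=O(N)$. By Proposition \ref{approx}, each replacement costs $O(n^{-1/2}+N/n)$.

After at most $k/2$ steps the word is normally ordered. Its matrix elements between vacuum vectors vanish if any $L_s$ or $L_s^*$ remains. This is the reduction that proves \eqref{wick}, so the surviving terms are the $\theta_\pi$.
\end{proof}

The next corollary is \cite[Theorem 1.1]{Liu} without its hypothesis that $\frac1n\sum_i\|D(t,n)_{ii}\|^k$ be bounded.

\begin{corollary}\label{slow}
Assume Y1)--Y5) and D1). Suppose that the $D(t,n)$ are diagonal, with $\|D(t,n)\|^k=o(n)$ for all $t$ and $k$. Then the joint $\E_n$-moments of $(Y(s,n))$ and $D_n$ converge in norm. In the limit, the $Y(s,n)$ are $\B$-valued semicircular with variances $\eta_s$, and are free over $\B$ from each other and from $D_n$.
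\end{corollary}

\begin{proof}
Apply Proposition \ref{rate} with $N=1$ and $M_j=q_j(D_n)$. The error tends to zero by the growth assumption. By D1), multilinear maps of the form
\[
(b_1,\dots,b_r)\mapsto\tr_n\big(q_0(D_n)b_1\cdots b_rq_r(D_n)\big)
\]
converge pointwise. The Banach--Steinhaus theorem shows that they are uniformly bounded, so they also converge along convergent sequences of arguments. By induction on the nesting of $\pi$, each $\tr_n\theta_\pi[M_0,\dots,M_k]$ converges to the same expression in the limit distribution of $D_n$. As in Section 2, the sum of these expressions is the required free moment.
\end{proof}

\begin{remark}
Variance profiles, as in \cite{Sh96}, are also covered. Assume only Y1), Y2), Y4) and Y5). Let $\D_0$ consist of all bounded sequences of bandwidth $O(N_n)$, where $1\le N_n=o(n)$. The maps \eqref{etan} are completely positive, have norm at most $K^2$, and take diagonal values. They therefore induce completely positive maps $\theta_s$ on $\D$, and Theorem \ref{general} applies. Parts (b) and (c) of Theorem \ref{main} follow as before, with $\nu_n=N_n$ and with $P_\infty$ evaluated in the Fock model of $(\D,\theta)$.
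\end{remark}

We now turn to optimality. The first example uses the familiar fact that the tensor flip turns a matrix into one that commutes with it. Permutations of tensor factors are also the extremal examples in \cite{CY}.

\begin{example}[The block size must be $o(n)$]
Fix $0<\alpha\le1$, and put $N=\lceil\alpha n\rceil$. Let $\B=\bigotimes_{r\ge1}M_r(\C)$, and let $f_{ij}$ be the matrix units of its $N$-th factor. Put
\[
F_n=\sum_{i,j\le N}f_{ji}\otimes e_{ij}\in\B\otimes M_n(\C),\qquad\Pi=\sum_{i\le N}e_{ii}.
\]
Then $F_n=F_n^*$ has a single nonzero block, of size $N$. Also $F_n^2=1\otimes\Pi$ and $\tr_nF_n=1/n$. Each element of the algebraic tensor product commutes with $F_n$ for large $n$. Hence D1) and D2) hold.

Let $W$ be a symmetric matrix of independent uniform signs $\pm n^{-1/2}$. Then $Y=1\otimes W$ satisfies Y1)--Y5). Let $Z$ be the upper left $N\times N$ corner of $W$, regarded as an element of the $N$-th factor of $\B$. We have $F_nYF_n=Z\otimes\Pi$, and so
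\[
(F_nY)^4=Z^2\otimes\Pi W\Pi W.
\]
Since $\Tr(\Pi W\Pi W)=N^2/n$ and $\E[Z^2]=N/n$,
\[
\E_n[(F_nY)^4]=(N/n)^3\to\alpha^3 .
\]
Both $F_n$ and $Y$ are asymptotically centered, so freeness over $\B$ would give the limit $0$.
\end{example}

\begin{example}[The order $n$ is optimal]
Let $\B=\C$, $T=\emptyset$ and $K>3$. Let $Y$ be real symmetric with classically independent entries, equal to $\pm Kn^{-1/2}$ with probability $1/(2K^2)$ each and to $0$ otherwise. Its free model is a standard semicircular variable, of norm $2$.

Put $r=\lceil9n/K^2\rceil$. With probability $K^{-2r}$, the first $r$ entries of the first row are nonzero. On that event $(Y^2)_{11}\ge9$, so $Y$ has an eigenvalue outside $(-3,3)$. If $f\ge0$ and $f=1$ off $(-3,3)$, then $\E_n[f(Y)]\ge K^{-2r}/n$. Thus the speed $n$ in Theorem \ref{main}(c) cannot be increased.

For $p_n=\lceil\alpha n\rceil$ the same event gives
\[
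\liminf_n\E_n[Y^{2p_n}]^{1/2p_n}\ge3K^{-9/(\alpha K^2)}.
\]
For any given $\alpha>0$, this exceeds $2$ when $K$ is large. So the range $p_n=o(n)$ in (d) cannot be enlarged.
\end{example}

\section{Operator valued matrices with unbounded entries}

In this section $\A$ is a von Neumann algebra with a faithful normal tracial state $\tau$, and $\E$ is the $\tau$-preserving expectation onto a von Neumann subalgebra $\B$. The entries lie in $\bigcap_{r<\infty}L^r(\A,\tau)$. Condition Y5) refers to the smallest von Neumann algebras that contain $\B$ and to which the entries are affiliated. We use the usual truncation argument. For classical entries and $\B=\C$, outliers are known to be absent under much weaker moment assumptions \cite{An,BeC}.

\begin{theorem}\label{unbounded}
In this setting assume Y1)--Y3) and Y5). Suppose that there are constants $C_k$ such that every entry $a$ of every $Y(s,n)$ satisfies
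\[
\|\E[(a^*a)^k]\|\le C_kn^{-k}\qquad(k\ge1).
\]
Assume D1)--D3) with $\nu_n\le n^{1-\gamma}$ for some $0<\gamma<1$. Then $\E_n[P_n]\to\EE[P_\infty]$ in $L^r(\tau)$ for all $r<\infty$. If $P=P^*$ and $O$ is an open neighbourhood of the spectrum of $P_\infty$, then for every $k$,
\[
n^k(\tau\otimes\Tr)\big(1_{\R\setminus O}(P_n)\big)\to0.
\]
\end{theorem}

\begin{proof}
Call a quantity \emph{negligible} if it decays faster than every power of $n$, uniformly over the entries. Let $t=n^{\gamma/10-1/2}$. For each entry $a$, put
\[
a'=a\,1_{[0,t]}(|a|),\qquad a''=a-a',\qquad\tilde a=a'-\E[a'].
\]
By the polar decomposition, these operations commute with taking adjoints. The inequalities
\[
|a''|^2\le t^{2-2k}|a|^{2k},\qquad 1_{(t,\infty)}(|a|)\le t^{-2k}|a|^{2k}
\]
show that $\|\E[|a''|^2]\|$ and the trace of the support of $a''$ are negligible. Hence so is $\|\E[a']\|=\|\E[a'']\|$.

The entries $\tilde a$ satisfy Y1), Y2) and Y5), and $\|\tilde a\|\le K_nn^{-1/2}$ with $K_n=2n^{\gamma/10}$. Thus $K_n^5\nu_n\le32n^{1-\gamma/2}$. We have $a-\tilde a=a''-\E[a'']$ and
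\[
\|\E[u^*bv]\|\le\|b\|\,\|\E[u^*u]\|^{1/2}\|\E[v^*v]\|^{1/2}.
\]
It follows that the maps \eqref{etan} for the entries $\tilde a$ differ negligibly in norm from $\eta_s\circ\tr_n$. So Theorem \ref{general} applies to these entries, with the free model of Definition \ref{model}.

For a polynomial $Q$, let $Q_n'$ and $\tilde Q_n$ be its values with the entries $a'$ and $\tilde a$. Both kinds of truncated matrices have polynomially bounded norms, so $\|Q_n'-\tilde Q_n\|$ is negligible. The trace of the right support is subadditive and does not increase under multiplication on either side. Hence the right support of $Q_n-Q_n'$ has negligible trace. The $L^{2r}$-norm of $Q_n-Q_n'$ is polynomially bounded, so by H\"older's inequality its $L^r$-norm is negligible. Taking $Q=P$ and using Theorem \ref{general}(i) proves the first assertion.

For the second, take $Q=h(P)$ with $h$ from Lemma \ref{poly}, and put $p=\lceil n^{\gamma/4}\rceil$. Theorem \ref{general}(ii) with $\lambda=1/3$ gives $(\tau\otimes\Tr)(\tilde Q_n^{2p})\le n3^{-2p}$ for large $n$. The distribution functions $d_u(z)=(\tau\otimes\Tr)(1_{(u,\infty)}(|z|))$ satisfy $d_{u+v}(z+z')\le d_u(z)+d_v(z')$; see \cite{FK}. Therefore
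\begin{align*}
(\tau\otimes\Tr)\big(1_{\R\setminus O}(P_n)\big)&\le d_{3/4}(Q_n)\\
&\le d_{1/2}(\tilde Q_n)+d_{1/4}(Q_n'-\tilde Q_n)+d_0(Q_n-Q_n').
\end{align*}
The first term is at most $n(2/3)^{2p}$, the second vanishes for large $n$, and the third is negligible.
\end{proof}

\end{document}
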